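# The Student Finds the Optimum: Global Convergence of Corrective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In corrective reinforcement learning, a student minimizes its cost subject to a bound on its Kullback–Leibler (KL) divergence from a teacher. Nazari, Jahani, Snyder and Takáč proposed a primal–dual policy gradient (PDPG) algorithm for this problem. Their convergence theorem is local, confines the parameters to a compact set, and gives no rate. We prove that, for a tabular softmax student and a binding constraint, the same updates converge almost surely to the global optimum from every initial point. One trajectory per iteration suffices, and the policy parameters are never projected. The last iterate attains the rate $k^{-1/2}$ up to a logarithmic factor, and no algorithm has a better exponent. With a vanishing lower bound on the multiplier, global convergence extends to every KL budget and to every log-linear class that represents its own action values, including those of linear MDPs. Examples show that neither the condition on the class nor the lower bound can simply be removed.

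## 1 Introduction

Corrective reinforcement learning (RL), introduced by Nazari et al. [1], improves a policy that is already in use while limiting how much it changes. A warehouse operator, for example, may accept a cheaper ordering rule only if it resembles the current one. The current rule is the *teacher*, the new rule is the *student*, and the permitted change is a budget on the KL-divergence between their trajectories.

The main theorem of [1] states that PDPG converges to a local optimum when it starts sufficiently close to one. A user cannot check this condition, because the only policy known in advance is the teacher's. Later global guarantees for constrained RL concern averaged iterates or different algorithms, and those for KL-regularized policy gradient keep the regularization weight fixed (see Section 6).

In PDPG, that weight is the Lagrange multiplier, and it can fall to zero. While it is zero, the student can make actions arbitrarily improbable, and their gradients become arbitrarily small. The policy then need not track the multiplier, even though the multiplier has the smaller step size. The usual two-time-scale argument therefore does not apply globally.

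We make three contributions: *i*) we prove global convergence of the original updates for tabular students, by showing that a positive multiplier restores a lost action much faster than it was lost; *ii*) we extend global convergence to linear function approximation by adding a vanishing floor on the multiplier; and *iii*) in both settings, we obtain an almost sure last-iterate rate that is optimal up to logarithms.

## 2 Problem Definition

Consider a finite Markov decision process (MDP) with costs $c(x,a)\in[0,C_{\max}]$, transition law $P$, initial law $P_0$ and a terminal state. Let $\pi_T$ be the teacher's policy. We delete the actions that the teacher never takes and the states that it never reaches, since a feasible student cannot use them.

**Assumption 1 (Bounded episodes).** Every trajectory $\tau$ terminates within $H$ steps, and its cost is $J(\tau)=\sum_t c(x_t,a_t)$.

The bound on the length is also assumed in [1]. Discounting is covered by recording the time in the state and absorbing the discount into $c$. Under Assumption 1 the transition graph is acyclic, so we order the states with every transition going forward. We do not require $P_0$ to have full support.

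The student is log-linear, with features $\psi(x,a)$:
$$\pi_\theta(a|x)\propto\pi_T(a|x)\exp(\theta^\top\psi(x,a)).\tag{1}$$
It is *tabular* if the features are the standard basis vectors, one for each pair $(x,a)$.

### 2.1 Distance Measure

For a policy $\pi$, let $q(x,a)$ be the probability of visiting $(x,a)$, and let $d(x)=\sum_a q(x,a)$. These occupancy vectors form a polytope $\mathcal Q$ whose vertices come from deterministic policies. The expected cost and the reverse KL-divergence between trajectory laws are
$$V(q)=\sum_{x,a}q(x,a)c(x,a),\qquad D(q)=\mathrm{KL}(\mathbb P_\pi\|\mathbb P_T)=\sum_{x,a}q(x,a)\log\frac{\pi(a|x)}{\pi_T(a|x)}.$$

### 2.2 Optimization Problem

For a budget $\delta>0$, the student solves
$$\min_{q\in\mathcal Q}V(q)\quad\text{s.t.}\quad D(q)\le\delta.\tag{OPT-R}$$
Let $V^*$ be the optimal value. Let $\bar\delta$ be the smallest divergence among the unconstrained minimizers of $V$. We call the constraint *binding* if $\delta<\bar\delta$, and *slack* otherwise.

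### 2.3 Lagrangian Relaxation

Write $\ell_\lambda=V+\lambda D$. The Lagrangian is $L(\theta,\lambda)=\ell_\lambda(q_\theta)-\lambda\delta$, where $q_\theta$ is the occupancy of $\pi_\theta$.

In the binding case, (OPT-R) has a unique solution $q^*$, with policy $\pi^*$ and multiplier $\lambda^*\in(0,HC_{\max}/\delta]$; see Appendix A.1. In the slack case, we set $\lambda^*=0$ and let $q^*$ be the unique unconstrained minimizer with divergence $\bar\delta$.

## 3 Primal–Dual Policy Gradient Algorithm

Fix a batch size $N\ge1$ and a cap $\lambda_{\max}>HC_{\max}/\delta$. At iteration $k$, draw independent trajectories $\tau_1,\dots,\tau_N$ from $\pi_k=\pi_{\theta_k}$. Put
$$X_{k,j}=\log\frac{\mathbb P_{\theta_k}(\tau_j)}{\mathbb P_T(\tau_j)},\qquad X_k=\frac1N\sum_jX_{k,j}.$$
The transition probabilities cancel in this ratio. The updates are
$$\theta_{k+1}=\theta_k-\alpha_k\hat g_k,\qquad \hat g_k=\frac1N\sum_j\nabla_\theta\log\mathbb P_{\theta_k}(\tau_j)\,\big(J(\tau_j)+\lambda_kX_{k,j}+\lambda_k\big),\tag{2}$$
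$$\lambda_{k+1}=\Gamma_{[f_k,\lambda_{\max}]}\big[\lambda_k+\beta_k(X_k-\delta)\big],\tag{3}$$
where $\Gamma$ denotes projection and $\lambda_0\in[f_0,\lambda_{\max}]$.

In this section $f_k=0$, so these are the updates of Algorithm 1 in [1] with no projection of $\theta$. Our choice of $\lambda_{\max}$ makes the outer doubling loop of that algorithm unnecessary. We write $q_k,V_k,D_k$ for the occupancy, cost and divergence of $\pi_k$.

**Assumption 2 (Step-size rules).** The step sizes are positive and deterministic, with $\sum_k\alpha_k=\sum_k\beta_k=\infty$, $\sum_k(\alpha_k^2+\beta_k^2)<\infty$, and $r_k:=\beta_k/\alpha_k\to0$.

These are the step-size conditions of [1].

**Theorem 1.** *Let the student be tabular, let $f_k=0$, and let Assumptions 1 and 2 hold. Suppose that at least one of the following holds:*

*(a) $r_k$ is eventually nonincreasing;*

*(b) distinct vertices of $\mathcal Q$ have distinct costs.*

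*Then, for every $\delta>0$ and every initial point, almost surely $\lambda_k\to\lambda^*$ and $V_k\to V^*$. Moreover, almost surely:*

1. *If the constraint is binding, then $\pi_k\to\pi^*$, $D_k\to\delta$, and $(\theta_k,\lambda_k)$ converges to a global saddle point of $L$.*
2. *If it is slack, then $\limsup_k\sum_{i\le k}\beta_iD_i/\sum_{i\le k}\beta_i\le\delta$. If in addition $V$ has a unique minimizer, then $q_k\to q^*$.*

Condition (a) allows every cost function. It holds for $\alpha_k=(k+1)^{-p}$ and $\beta_k=(k+1)^{-p'}$ with $1/2<p<p'\le1$. Condition (b) allows every schedule in Assumption 2, and holds for all costs outside finitely many hyperplanes.

*Proof (sketch).* If the multiplier stays away from zero, the parameters stay bounded and the policy tracks the minimizer of $\ell_{\lambda_k}$. If it tends to zero, the cost tends to its unconstrained minimum, which is possible only in the slack case. The main task is to exclude oscillation between these regimes.

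We first show that the best cost attainable with the actions still in use eventually stops changing. A descent of the multiplier to zero then certifies that this cost can be attained within the budget. If the multiplier rises again, the actions needed for this are restored, and the remaining constraint violation is too small to sustain the rise. Appendix B gives the full proof. ∎

**Theorem 2.** *In the binding case of Theorem 1, fix any $a_1,a_2,\nu>0$ and take*
$$\alpha_k=a_1\frac{\log^{2\nu}(k+2)}{k+1},\qquad\beta_k=a_2\frac{\log^{\nu}(k+2)}{k+1}.\tag{4}$$
*Then, almost surely,*
$$\|\pi_k-\pi^*\|+|\lambda_k-\lambda^*|+|V_k-V^*|+|D_k-\delta|=O\big(k^{-1/2}\log^{1+2\nu}k\big).\tag{5}$$

The schedule needs no knowledge of the MDP. The constant in (5) depends on the problem and on the sample path.

## 4 PDPG with Function Approximation

For large problems, we replace the tabular student by one that can represent its own action values. Let $Q_\lambda^\pi(x,a)$ be $c(x,a)$ plus the expected sum of $c+\lambda\log(\pi/\pi_T)$ over all later steps.

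**Assumption 3 (Complete features).** For every $\theta$ and $\lambda>0$, there is a vector $w$ such that $Q^{\pi_\theta}_\lambda(x,a)-w^\top\psi(x,a)$ does not depend on $a$.

This holds for tabular students. It also holds in linear MDPs, where $c(x,a)$ and each $P(x'|x,a)$ are linear in $\psi(x,a)$. We impose no condition on the geometry of the features.

Call a deterministic nonincreasing sequence $\varepsilon_k\in(0,\lambda_{\max})$ *admissible* if
$$\varepsilon_k\to0,\qquad\varepsilon_k\log(1/r_k)\to\infty,\qquad\sum_k\alpha_k^2/\varepsilon_k^2<\infty.\tag{6}$$
Such a sequence always exists under Assumption 2. For large $k$, one may take the larger of $(\log(1/\sup_{i\ge k}r_i))^{-1/2}$ and $(\sum_{i\ge k}\alpha_i^2)^{1/4}$.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $f_k=\varepsilon_k$ be admissible. For every $\delta>0$ and every initial point, almost surely $q_k\to q^*$ and $\lambda_k\to\lambda^*$. In the binding case, the schedule (4) gives the rate (5).*

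Neither (a) nor (b) is needed here. In the slack case, the algorithm selects the optimal behavior that is closest to the teacher's.

## 5 Examples

Three examples show the limits of these results. Let $h(z)=\log2+z\log z+(1-z)\log(1-z)$.

### 5.1 A Smooth Student without a Saddle Point

Take five stages, actions $\{0,1\}$ and a uniform teacher. The state records the stage and whether action 0 has been played. A unit cost is paid at the end if action 0 was ever played.

Let $\psi(x,a)=a$ and $z=e^\theta/(1+e^\theta)$. Then $V=1-z^5$ and $D=5h(z)$, so
$$\partial_\theta L=5z(1-z)(\lambda\theta-z^4).$$
Choose $\delta$ so that the feasible set is $[-1,1]$. Since $V$ is strictly decreasing, $\theta=1$ is the only local optimum. Stationarity there requires $\lambda=z^4$. The derivative of $\lambda\theta-z^4$ at that point is then
$$z^4\Big(1-\frac4{1+e}\Big)<0.$$
Thus $\theta=1$ is a strict local maximum of $L(\cdot,\lambda)$. Every local saddle point yields a local optimum, so there is no local saddle point.

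On $\Theta=[-2,2]$, this example meets the assumptions of [1]. Even the local theorem stated there therefore needs a hypothesis on the policy class beyond smoothness.

### 5.2 Complete Features without a Floor

Take one state and three actions, with teacher $(\frac12,\frac14,\frac14)$, costs $(1,2,0)$ and budget $\delta=1$. The features $(0,0),(1,0),(2,1)$ are complete. Let $f_k=0$ and $\lambda_0=0$.

In the region $\{\theta^{(1)}\le-3,\ \theta^{(1)}+\theta^{(2)}\le-3\}$, the action probabilities satisfy $p_2<0.03$ and $p_3<0.05p_2$. Every sampled log-ratio is at most $\log2<\delta$, so the multiplier remains zero. Also, $V=1+p_2-p_3\in(1,1.03)$. The gradient $g$ satisfies
$$g^{(1)}\ge g^{(1)}+g^{(2)}=p_2(2-V)-3p_3V>0.$$
Both quantities defining the region therefore drift downward.

Starting from $(-M,0)$ with $M>3$, Doob's maximal inequality bounds the probability of ever leaving the region by a constant times $\sum_k\alpha_k^2/(M-3)^2$. For large $M$, with probability close to one, the student stays worse than the teacher, whose cost is 1. So Theorem 3 fails without the floor.

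### 5.3 Optimality of the Rate

With unknown probability $p\in[0.4,0.6]$, an episode consists of one choice between costs 0 and 1, under a uniform teacher. Otherwise it consists of one forced action of cost zero. Let $\delta=h(1/4)/2$.

A student choosing the costly action with probability $z$ has $V=pz$ and $D=ph(z)$. The optimum $z^*(p)<1/2$ solves $ph(z)=\delta$, and its derivative in $p$ is bounded away from zero. By convexity of $h$, the error $\max\{V-V^*,D-\delta\}$ is at least a constant times $|z-z^*(p)|$.

Consider any algorithm using $n$ trajectories, and let $p'=p+1/(4\sqrt n)\le0.6$. The KL-divergence between its data under $p$ and under $p'$ is at most $n(p-p')^2/0.24<1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

For a small constant $b>0$, no $z$ has error below $b/\sqrt n$ under both parameters. The two probabilities of an error of at least $b/\sqrt n$ therefore sum to at least $1/2$. Integrating over $p\in[0.4,0.5]$ and using dominated convergence shows that no algorithm has error $o(n^{-1/2})$ in probability for every $p$.

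## 6 Related Work

The analysis in [1] follows the local two-time-scale method of Borkar [2] and Chow et al. [3]. Global last-iterate results for linear constraints have since been obtained using regularized or optimistic updates [4, 5, 6]. The constraint in (OPT-R) is nonlinear in the occupancy, and its gradient is unbounded.

For convex constraints, Ying et al. [7] give guarantees for averages over the iterations. Closest among constrained methods, Wolf, Fatkhullin and He [8] obtain last-iterate accuracy $\epsilon$ for constrained entropy maximization with $\tilde O(\epsilon^{-6})$ samples, using a projected penalty method. Our rate corresponds to $\tilde O(\epsilon^{-2})$ trajectories for (OPT-R). Their bound is non-asymptotic, whereas ours holds almost surely with a random constant. Softmax policy gradient can have exponentially long transients even without constraints [9].

For a fixed regularization weight, Mei et al. [10] introduced the non-uniform gradient domination argument, and [11, 12] treat sampled gradients. Chen, Šiška and Szpruch [13] study the exact gradient flow under the analogue of Assumption 3. Step 2 of our Proposition 1 uses their factorization of the gradient. They bound the parameters through feature conditions that make the KL term unbounded, which cannot happen with finitely many actions. We instead use the boundedness of successive projections onto hyperplanes, due to Aharoni, Duchet and Wajnryb [14]; see also [15].

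Without regularization, perpetual exploration and global convergence of REINFORCE are known for bandits [16] and finite-horizon MDPs [17]. Lemma 4 adapts those ideas to a vanishing multiplier. Section 5.2 is a constrained version of the failure under realizable features found in [18]. The convexity and performance-difference facts in Appendix A are standard for regularized MDPs [19]. The Lyapunov function in Appendix C is of a kind familiar from minimax optimization [20].

To our knowledge, global convergence of PDPG has not been proved before. The main new argument is the exclusion of multiplier oscillations in Lemmas 5–8.

## 7 Concluding Remarks

For tabular students, the original PDPG updates solve the corrective RL problem globally, and they do so at a nearly optimal rate when the constraint binds. A vanishing floor on the multiplier extends this to complete linear features. Our results concern the reverse KL-divergence. The forward divergence, approximately complete features and explicit finite-time constants are not treated here.

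## Appendix A: Properties of the Lagrangian and the Updates

Throughout, $C$ denotes a positive finite constant that may change from line to line. In Appendix B it may depend on the sample path and on a chosen subsequence.

### A.1 Restricted Problems

A *support* is a set $F=\operatorname{supp}q$ with $q\in\mathcal Q$. Write $F(x)$ for its actions at $x$, and let $\mathcal Q_F$ be the face $\{q\in\mathcal Q:\operatorname{supp}q\subseteq F\}$. Define
$$m(F)=\min_{\mathcal Q_F}V,\qquad\kappa(F)=\min\{D(q):q\in\mathcal Q_F,\ V(q)=m(F)\}.$$

We will use the following observation. If $F\not\subseteq F'$ are supports and $(x,a)\in F\setminus F'$ has the earliest possible state, then $F'(x)\ne\emptyset$. Indeed, $x$ is reached through earlier pairs of $F$, all of which lie in $F'$.

**Lemma 1.** *For $\lambda>0$, the function $\ell_\lambda$ has a unique minimizer $q_F(\lambda)$ on $\mathcal Q_F$, and its support is $F$. The map $q_F$ extends continuously to $[0,\infty)$, with $V(q_F(0))=m(F)$ and $D(q_F(0))=\kappa(F)$.*

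*Write $K_F(\lambda)=D(q_F(\lambda))$, and omit $F$ when it contains all pairs. Then $q(\lambda)$ is smooth for $\lambda>0$, and $K'(\lambda)<0$ wherever $K(\lambda)>0$.*

*Proof.* The function $D$ is continuous on $\mathcal Q$. Along an open segment with direction $z$, its second derivative is
$$\sum_{x,a}\frac{z(x,a)^2}{q(x,a)}-\sum_x\frac{z(x)^2}{d(x)},\qquad z(x)=\sum_az(x,a),$$
where the sums run over the support. By Cauchy–Schwarz this is nonnegative, and it vanishes only if $z(x,a)=z(x)\pi(a|x)$ throughout. Since $z(x)=\sum_{x',a'}z(x',a')P(x|x',a')$, forward induction then gives $z=0$. Thus $D$ is strictly convex, which gives uniqueness and continuity for $\lambda>0$.

Suppose the minimizer misses a pair of $F$, and take an earliest one, $(x,a)$. Then $d(x)>0$. Giving $a$ probability $t$, and continuing within $F$, changes $\ell_\lambda$ by $\lambda d(x)t\log t+O(t)$. This is negative for small $t$, a contradiction.

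The inequality $\ell_\lambda(q_F(\lambda))\le m(F)+\lambda\kappa(F)$ gives $K_F(\lambda)\le\kappa(F)$, and gives $V(q_F(\lambda))\to m(F)$ as $\lambda\downarrow0$. Strict convexity identifies the limit of $q_F(\lambda)$.

Finally, the implicit function theorem on the affine hull of $\mathcal Q$ gives smoothness and
$$K'=-\lambda^{-1}\nabla D^\top(\nabla^2D)^{-1}\nabla D.$$
The gradient $\nabla D$ along this hull vanishes only at the teacher, where $D=0$. ∎

We have $K(0)=\bar\delta$, and comparison with the teacher gives $K(\lambda)\le HC_{\max}/\lambda$. In the binding case, $K=\delta$ therefore has a unique root $\lambda^*$, and $q(\lambda^*)$ is the unique solution of (OPT-R). In both cases $q^*=q(\lambda^*)$, and $K(\lambda)-\delta$ has the sign of $\lambda^*-\lambda$ for $\lambda>0$.

### A.2 Computing the Gradients

For a positive policy $\pi$, define the advantage
$$A(x,a)=Q^\pi_\lambda(x,a)+\lambda\log\frac{\pi(a|x)}{\pi_T(a|x)}-U(x),$$
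where the value $U(x)$ is determined by $\sum_a\pi(a|x)A(x,a)=0$. Both $Q_\lambda^\pi$ and $U$ are bounded uniformly in $\pi$ and $\lambda\le\lambda_{\max}$. Hence
$$A(x,a)\le C+\lambda\log\pi(a|x).\tag{7}$$

Telescoping $U$ along a trajectory of another policy $\pi'$ gives
$$\ell_\lambda(q')-\ell_\lambda(q)=\sum_xd'(x)\Big[\sum_a\pi'(a|x)A(x,a)+\lambda\,\mathrm{KL}\big(\pi'(\cdot|x)\|\pi(\cdot|x)\big)\Big].\tag{8}$$
Put $v_{xab}=\psi(x,a)-\psi(x,b)$. Differentiating (8) at $\pi'=\pi$ shows that $g=\nabla_\theta L$ equals
$$g=\sum_{x,a}q(x,a)A(x,a)\psi(x,a)=\sum_x\sum_{a<b}d(x)\pi(a|x)\pi(b|x)\,v_{xab}\big(\lambda v_{xab}^\top\theta+Q^\pi_\lambda(x,a)-Q^\pi_\lambda(x,b)\big).\tag{9}$$
For a tabular student, $g(x,a)=q(x,a)A(x,a)$ and $\sum_ag(x,a)=0$.

For probability vectors $\mu,\mu'$, any vector $A$ and $\lambda>0$, Pinsker's inequality gives
$$\langle\mu-\mu',A\rangle-\lambda\,\mathrm{KL}(\mu'\|\mu)\le\|A\|_\infty^2/(2\lambda).\tag{10}$$

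There are finitely many trajectories, and $\nabla_\theta\log\mathbb P_\theta(\tau)$ and its derivative are bounded. The functions $p\log p$ and $p\log^2p$ are bounded on $(0,1]$. Consequently, $L$ and $D$ are uniformly bounded together with their first two derivatives in $\theta$. For the same reasons, $\hat g_k$ and $X_k$ have uniformly bounded conditional second moments. Their conditional means are $g_k=\nabla_\theta L(\theta_k,\lambda_k)$ and $D_k$.

### A.3 Controlling the Noise

Let $s(k,l)=\sum_{k\le i<l}\beta_i$ and $L_k=L(\theta_k,\lambda_k)$. In the next lemma, unmarked sums run over $k\le i<l$, and $o(1)$ tends to zero as $k\to\infty$, uniformly in $l\ge k$.

**Lemma 2.** *Almost surely, there is a sequence $y_k$ with $y_k-\theta_k\to0$ and $y_{k+1}=y_k-\alpha_kg_k$. Moreover,*
$$|\lambda_l-\lambda_k|\le Cs(k,l)+o(1),\tag{11}$$
$$L_l+\sum\alpha_i\|g_i\|^2\le L_k+Cs(k,l)+o(1).\tag{12}$$
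*If the projection in (3) does not act between $k$ and $l$, then $s(k,l)$ in (12) may be replaced by $\sum\beta_i|D_i-\delta|$, and*
$$\lambda_l-\lambda_k=\sum\beta_i(D_i-\delta)+o(1).\tag{13}$$
*If only the lower projection acts, (13) holds with $\ge$. If only the upper one acts, it holds with $\le$.*

*Proof.* A martingale whose increments have conditional variance $O(\alpha_i^2)$ converges almost surely. Hence $y_k=\theta_k-\sum_{i\ge k}\alpha_i(\hat g_i-g_i)$ has the stated properties. The same fact, applied to the centered versions of $\beta_iX_i$ and $\beta_i|X_i-\delta|$, gives (13) and (11).

By smoothness,
$$L_{i+1}\le L_i-\alpha_i\|g_i\|^2-\alpha_i\langle g_i,\hat g_i-g_i\rangle+(\lambda_{i+1}-\lambda_i)(D_i-\delta)+C\alpha_i^2\big(\|\hat g_i\|^2+|X_i-\delta|^2\big).$$
The inner-product terms and the last terms form convergent series. Bounding the multiplier term by $C\beta_i|X_i-\delta|$ gives (12). Without projection, that term equals $\beta_i(D_i-\delta)^2$ plus an increment of a convergent martingale. This gives the refinement. ∎

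## Appendix B: Convergence Analysis of PDPG

We work on a sample path for which Lemma 2 holds. The proof has three parts:

1. **Tracking:** if the multiplier stays above an admissible sequence, the iterates converge to the optimum.
2. **Vanishing multiplier:** if it tends to zero, a tabular student reaches the unconstrained minimum.
3. **No oscillation:** under (a) or (b), one of these two cases must occur.

### B.1 Tracking

We need a uniform version of the theorem of [14], and include its proof.

**Lemma 3.** *Let $\mathcal V$ be a finite set of nonzero vectors, and let $\Pi_{v,b}$ be the orthogonal projection onto $\{y:v^\top y=b\}$. There is $R<\infty$ such that every finite product $T$ of these projections, with $v\in\mathcal V$ and $|b|\le B$, satisfies $\|Ty\|\le\|y\|+RB$.*

*Proof.* By scaling, take $B=1$. Write $Ty=My+T0$, and let $\mathcal W$ be the span of the vectors used. The linear map $M$ is nonexpansive, preserves $\mathcal W$, and fixes $\mathcal W^\perp$. We show by induction on $n=\dim\mathcal W$ that $\|M|_{\mathcal W}\|\le\rho_n<1$ and $\|T0\|\le R_n$. The case $n=0$ is trivial.

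In order of application, cut the product into shortest blocks whose vectors span $\mathcal W$, followed by a remainder whose vectors do not. Each block has the form $\Pi_{v,b}T'$, where the vectors of $T'$ span a hyperplane $\mathcal W'$ of $\mathcal W$ and $v\notin\mathcal W'$.

The linear part of $T'$ lies in the compact set of maps $M'$ that fix $\mathcal W'^\perp$, preserve $\mathcal W'$, and have norm at most $\rho_{n-1}$ on $\mathcal W'$. For such a map and $y\in\mathcal W$, the equality $\|\Pi_{v,0}M'y\|=\|y\|$ forces $y\perp\mathcal W'$ and then $y\perp v$, so $y=0$. There are finitely many choices of $(\mathcal W',v)$. Hence all blocks contract $\mathcal W$ by a common factor $\rho_n<1$.

Each block, and the remainder, moves the origin by at most $R'=\max_{j<n}R_j+\max_v\|v\|^{-1}$. The orbit of the origin stays in $\mathcal W$, so $\|T0\|\le R'/(1-\rho_n)+R'$. ∎

**Proposition 1.** *Let Assumptions 1–3 hold, let $\varepsilon_k$ be admissible, and take either $f_k\equiv0$ or $f_k\equiv\varepsilon_k$. Almost surely, on the event that $\lambda_{k+1}\ge\varepsilon_k$ for all large $k$, we have $\lambda_k\to\lambda^*$ and $q_k\to q^*$.*

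*Proof.* The component of $\theta$ orthogonal to all $v_{xab}$ neither changes nor affects the policy. We may therefore assume that these vectors span the parameter space. For large $k$, both $\lambda_k$ and $\lambda_{k+1}$ are at least $\varepsilon_k$.

**Step 1: growth of the parameters.** By (9),
$$y_{k+1}=y_k-\sum_vt_{k,v}\,v\,(v^\top y_k-b_{k,v}),$$
where $v$ runs over the nonzero $v_{xab}$, with $0\le t_{k,v}\le C\alpha_k$ and $|b_{k,v}|\le C/\varepsilon_k$. The difference $\theta_k-y_k$ has been absorbed into $b_{k,v}$.

For large $k$, this affine map of $y_k$ is a convex combination of the identity and the projections $\Pi_{v,b_{k,v}}$. With the coefficients fixed at their realized values, a composition of such maps is a convex combination of products of projections. Lemma 3 and the monotonicity of $\varepsilon_k$ give $\|\theta_k\|\le C/\varepsilon_k$.

**Step 2: gradient domination.** Define $G(\theta,\lambda)=\ell_\lambda(q_\theta)-\ell_\lambda(q(\lambda))$. By (8) and (10),
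$$G\le H\|A\|_\infty^2/(2\lambda).$$
Assumption 3 and (9) give $\|A\|_\infty\le C\|w+\lambda\theta\|$ and
$$g=\Phi\,(w+\lambda\theta),\qquad\Phi=\sum_x\sum_{a<b}d(x)\pi(a|x)\pi(b|x)v_{xab}v_{xab}^\top.$$
By Step 1, every action and state probability at iteration $k$ is at least $e^{-C/\varepsilon_k}$. Thus $\Phi\succeq e^{-C/\varepsilon_k}I$. Using (6), for large $k$ we obtain
$$\|g_k\|^2\ge e^{-C/\varepsilon_k}G(\theta_k,\lambda_k)\ge r_k^{1/4}G(\theta_k,\lambda_k).$$

**Step 3: convergence of the $\theta$-update.** The advantages vanish at $q(\lambda)$, since it is an interior minimizer. Applying (8) with its policy as the base shows that $G/\lambda$ is the KL-divergence of $\mathbb P_\theta$ from the trajectory law of $q(\lambda)$. Also,
$$G/\lambda=V(q_\theta)/\lambda+D(q_\theta)-\min_{\mathcal Q}(V/\lambda+D)$$
is Lipschitz in $1/\lambda$, uniformly in $\theta$.

Put $\Delta_k=G(\theta_k,\lambda_k)/\lambda_k$. Smoothness and Step 2 give, for large $k$,
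$$\Delta_{k+1}\le(1-\alpha_kr_k^{1/4})\Delta_k+C\beta_k/\varepsilon_k^2+e_k,$$
where
$$e_k=\frac{-\alpha_k\langle g_k,\hat g_k-g_k\rangle+C\alpha_k^2\|\hat g_k\|^2}{\max(\lambda_k,\varepsilon_k)}+\frac{C\beta_k}{\varepsilon_k^2}\big(|X_k-\delta|-\mathbb E_k|X_k-\delta|\big).$$
Here $\mathbb E_k$ is expectation given the past. By (6), eventually $r_k/\varepsilon_k^2\le r_k^{1/2}$, and $\sum e_k$ converges almost surely.

Let $\gamma_k=\alpha_kr_k^{1/4}$ and $\tilde\Delta_k=\Delta_k+\sum_{i\ge k}e_i$. Then $\tilde\Delta_{k+1}\le(1-\gamma_k)\tilde\Delta_k+o(\gamma_k)$. Since $\gamma_k\ge\beta_k$ eventually, $\sum\gamma_k=\infty$, and so $\Delta_k\to0$. Pinsker's inequality gives $q_k-q(\lambda_k)\to0$, and hence $D_k-K(\lambda_k)\to0$.

**Step 4: convergence of the $\lambda$-update.** Fix $\eta>0$. For large $k$, we have $D_k-\delta\le-1/C$ whenever $\lambda_k\ge\lambda^*+\eta$. By (11) and (13), the multiplier can neither stay above $\lambda^*+\eta$ forever nor climb from that level to $\lambda^*+2\eta$ infinitely often. Thus $\limsup\lambda_k\le\lambda^*$.

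If $\lambda^*>0$, the symmetric argument gives $\liminf\lambda_k\ge\lambda^*$. Continuity of $q(\cdot)$ on $[0,\infty)$ finishes the proof. ∎

With $f_k=\varepsilon_k$, the event in Proposition 1 is certain. This proves the convergence statement of Theorem 3.

### B.2 A Vanishing Multiplier

For the rest of Appendix B, the student is tabular and $f_k=0$. At a fixed state $x$, put $Z_k=\sum_be^{y_k(x,b)}$. Then $\pi_k(a|x)$ is within a constant factor of $e^{y_k(x,a)}/Z_k$, and $\sum_by_k(x,b)$ is constant in $k$.

**Lemma 4.** *If $\lambda_k\to0$, then $V_k\to\min_{\mathcal Q}V$.*

*Proof.* We first show that every state satisfies
$$\sum_k\alpha_kd_k(x)/Z_k=\infty.\tag{14}$$
Suppose $\sum\alpha_kd_k(x)=\infty$, as holds at initial states. By (7), $g_k(x,b)\le Cq_k(x,b)$. Hence $e^{-y_k(x,b)}$ increases by at most $C\alpha_kd_k(x)/Z_k$ per step. If (14) failed, all coordinates $y_k(x,b)$ would be bounded below, and hence bounded because their sum is constant. Then $Z_k$ would be bounded, a contradiction.

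Next, suppose $\sum\alpha_kq_k(x,a)<\infty$ for some $a$. Then $y_k(x,a)$ is bounded below, so $q_k(x,a)\ge d_k(x)/(CZ_k)$, contradicting (14). Thus every successor $x'$ of $x$ has $\sum\alpha_kd_k(x')=\infty$. Forward induction proves (14) everywhere.

Let $Q^\circ$ be the optimal unregularized action values. At $x$, put
$$\omega_a=Q^\circ(x,a)-\min_bQ^\circ(x,b),\qquad R(\theta)=\sum_a\pi_\theta(a|x)\omega_a.$$
We prove $R(\theta_k)\to0$ by backward induction on $x$; this is trivial if all $\omega_a$ vanish. The claim for later states, together with $\lambda_k\to0$, gives
$$A_k(x,a)=\omega_a-R(\theta_k)+\lambda_k\log\pi_k(a|x)+o(1).$$
If $\liminf R(\theta_k)>0$, an action with $\omega_a=0$ eventually has $A_k(x,a)\le-1/C$. The positive quantity $e^{-y_k(x,a)}$ then decreases by at least $\alpha_kd_k(x)/(CZ_k)$ per step, contradicting (14). So $\liminf R(\theta_k)=0$.

The same expansion gives $g_k(x,\cdot)=d_k(x)(\nabla R(y_k)+o(1))$. Therefore
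$$R(y_{k+1})\le R(y_k)-\alpha_kd_k(x)\big(\|\nabla R(y_k)\|^2-o(1)\big).$$
Let $4\eta$ be smaller than every positive $\omega_a$. When $R\in[\eta,2\eta]$, the actions with $\omega_a=0$ have total probability at least $1/2$. Their partial derivatives of $R$ then sum to at most $-\eta/2$. So, for large $k$, $R(y_k)$ cannot cross this interval upward. As $\eta$ is arbitrary, $R(\theta_k)\to0$.

Finally, $V_k-\min V$ is the sum of these quantities over the states, weighted by $d_k(x)$. ∎

### B.3 Excluding Oscillations

The next lemma says that a positive multiplier preserves the actions in use and restores those lost recently.

**Lemma 5.** *Let $k\le l$ run through a sequence of pairs of indices with $k\to\infty$, $q_k\to q$ and $q_l\to q'$. Fix $\eta>0$. Then $\operatorname{supp}q\subseteq\operatorname{supp}q'$ in each of the following cases:*

*(i) $\lambda_i\ge\eta$ for all $i\in[k,l]$;*

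*(ii) condition (a) holds, $s(k,l)$ is bounded, and $\lambda_l\ge2\eta$.*

*Proof.* For a state $x$ and a nonempty proper subset $S$ of its actions, define
$$u_i=\frac1{|S|}\sum_{b\in S}y_i(x,b)-\max_{b\notin S}y_i(x,b),\qquad p_i=\max_{b\notin S}\pi_i(b|x).$$
The product $p_ie^{u_i}$ is within a constant factor of the geometric mean of $\pi_i(b|x)$ over $b\in S$. Thus
$$C^{-1}\min_{b\in S}\pi_i(b|x)\le p_ie^{u_i}\le C.\tag{15}$$
Since the gradient coordinates at $x$ sum to zero,
$$u_{i+1}-u_i\le\alpha_i\Big[\frac1{|S|}\sum_{b\notin S}g_i(x,b)+\max_{b\notin S}g_i(x,b)\Big].\tag{16}$$
By (7), the right side is at most $C\alpha_ip_i$. Whatever the multiplier does, (15) therefore gives
$$e^{u_{i+1}}\le e^{u_i}+C\alpha_i.\tag{17}$$

*(i)* Suppose the inclusion fails. Take an earliest pair $(x,a)\in\operatorname{supp}q\setminus\operatorname{supp}q'$, and let $S$ be the set of actions used by $q'$ at $x$. By (15), $u_k$ is bounded above and $u_l\to\infty$.

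However, once $u_i$ exceeds a fixed constant, (15) and (7) give $g_i(x,b)\le0$ for all $b\notin S$. By (16), $u_i$ then cannot increase. Its increments are bounded, so $u_l$ is bounded above, a contradiction.

*(ii)* By (11), there is $\sigma>0$ such that, for large $k$, we have $\lambda_i\ge\eta$ whenever $i\in[k,l]$ and $s(i,l)\le\sigma$. If $s(k,l)\le\sigma$ along a subsequence, part (i) applies.

Otherwise, let $n$ be the number of state–action pairs. Choose $n+2$ indices in this final window, with consecutive $s$-distances at least $\sigma/(n+3)$. Pass to a subsequence on which their occupancies converge. By (i), the limiting supports are nested and contained in $\operatorname{supp}q'$. Two consecutive chosen indices $j<j'$ therefore have the same limiting support $F$.

Applying (i) to $[j,i]$ and $[i,j']$ shows that every limit point of $q_i$, for $i\in[j,j']$, has support $F$. Hence, uniformly on $[j,j']$, the entries of $q_i$ are bounded away from zero on $F$ and tend to zero outside $F$.

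It remains to show $\operatorname{supp}q\subseteq F$. If this fails, take an earliest pair $(x,a)\in\operatorname{supp}q\setminus F$ and set $S=F(x)$. Again $u_k$ is bounded above. By (17) and the monotonicity of $r_i$,
$$e^{u_j}\le C+C\sum_{k\le i<j}\alpha_i\le C+C\frac{s(k,j)}{r_j}\le\frac C{r_j}.\tag{18}$$

On $[j,j']$, (7) gives $A_i(x,b)\le-M$ for all $b\notin S$, where $M\to\infty$ along our sequence. By (15) and (16),
$$u_i-u_{i+1}\ge M\alpha_ie^{-u_i}/C.$$
Also $|u_{i+1}-u_i|\le C\alpha_i\le1$ for large $i$, so $e^{u_{i+1}}\le e^{u_i}-M\alpha_i/C$. Summing, and using monotonicity again,
$$e^{u_j}\ge\frac MC\sum_{j\le i<j'}\alpha_i\ge\frac{M\,s(j,j')}{Cr_j}.$$
This contradicts (18), because $M\to\infty$ and $s(j,j')$ is bounded away from zero. ∎

Call an index $k$ *calm* if $\|g_k\|^2\le\sqrt{r_k}$. Every other index satisfies
$$\beta_k\le\sqrt{r_k}\,\alpha_k\|g_k\|^2.\tag{19}$$
By (12) and the boundedness of $L$,
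$$\sum_{k\le i<l,\ i\text{ not calm}}\beta_i\le o(1)\,(1+s(k,l)).\tag{20}$$
So there are infinitely many calm indices, and the $s$-distance between consecutive ones tends to zero. Let $\mathcal E$ be the compact set of limit points of $(q_k,\lambda_k)$ along calm indices.

**Lemma 6.** *Let $(q,\lambda)\in\mathcal E$ and $F=\operatorname{supp}q$. Then $q=q_F(\lambda)$ if $\lambda>0$, and $V(q)=m(F)$ if $\lambda=0$. Moreover, $m(\operatorname{supp}q)$ is constant on $\mathcal E$.*

*Proof.* Along calm indices converging to $(q,\lambda)$, we have $A_k(x,a)=g_k(x,a)/q_k(x,a)\to0$ on $F$. Dropping the nonnegative KL term in (8) shows that $q$ minimizes $\ell_\lambda$ on $\mathcal Q_F$. This proves the first claim.

Next, $m(\operatorname{supp}q)$ is continuous on $\mathcal E$. To see this, take points of $\mathcal E$ with a common support $F'$ that converge to $(q,\lambda)$. If $\lambda>0$, Lemma 1 gives $F'=F$. If $\lambda=0$, it gives $m(F')=V(q)=m(F)$.

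For calm $k$, let $m_k$ be the value of this function at a point of $\mathcal E$ nearest to $(q_k,\lambda_k)$. It takes finitely many values. Suppose $m_l>m_k$ for infinitely many consecutive calm indices $k<l$. Pass to limits $(q,\lambda)$ and $(q',\lambda)$, with supports $F$ and $F'$. By (11), the multiplier tends to $\lambda$ uniformly on $[k,l]$. By continuity, $m(F')>m(F)$.

If $\lambda>0$, Lemma 5(i) gives $F\subseteq F'$, so $m(F')\le m(F)$. If $\lambda=0$, then (12) gives $m(F')=V(q')\le V(q)=m(F)$. Both cases are contradictions. Thus $m_k$ is eventually nonincreasing, and hence eventually constant. ∎

**Lemma 7.** *Suppose that, along a subsequence, $q_k\to q$ with support $F$ and $\lambda_k\to\lambda>0$. Then $D_k\le\kappa(F)+C\|g_k\|^2$ for all large $k$ in the subsequence.*

*Proof.* For each state $x$ of $F$, let $h_x=\sum_{b\notin F(x)}\pi_k(b|x)$, which tends to zero. Let $\bar\pi(\cdot|x)$ be $\pi_k(\cdot|x)$ conditioned on $F(x)$. Coupling these two policies gives
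$$V_k\ge m(F)-C\sum_xh_x.\tag{21}$$

By (7), $A_k(x,b)\le-M$ for $b\notin F(x)$, where $M\to\infty$. The advantages have mean zero under $\pi_k$, so
$$\sum_a\bar\pi(a|x)A_k(x,a)\ge Mh_x.$$
On $F$ we also have $|A_k|\le C\|g_k\|$.

Apply (8) with $q'=q_F(\lambda_k)$. Its state probabilities on $F$ are bounded away from zero, and $\mathrm{KL}(\pi'\|\pi_k)\ge\mathrm{KL}(\pi'\|\bar\pi)$ at each such state. Using (10) on $F(x)$ with $\mu=\bar\pi(\cdot|x)$, we get
$$\ell_{\lambda_k}(q_k)-\ell_{\lambda_k}(q')\le C\|g_k\|^2-\frac MC\sum_xh_x.$$
Since $\ell_{\lambda_k}(q')\le m(F)+\lambda_k\kappa(F)$, (21) yields
$$\lambda_k\big(D_k-\kappa(F)\big)\le C\|g_k\|^2+\Big(C-\frac MC\Big)\sum_xh_x.$$
The last term is eventually nonpositive. ∎

**Lemma 8.** *Under (a) or (b), either $\lambda_k\to0$ or $\liminf\lambda_k>0$.*

*Proof.* Suppose that $\liminf\lambda_k=0<\limsup\lambda_k$. There are finitely many supports. By Lemma 1, we can choose $\eta\in(0,\limsup\lambda_k)$ and $\zeta>0$ such that
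$$\kappa(F)>\delta\quad\Longrightarrow\quad K_F(\lambda)\ge\delta+2\zeta\ \text{ for all }\lambda\in[0,\eta].\tag{22}$$

Take indices $t\to\infty$ with $\lambda_t\to0$. Let $[i,l]$ be the maximal interval containing $t$ on which the multiplier is at most $\eta$. Let $[j,l]$ be its maximal final subinterval on which the multiplier is at least $\eta/2$. Then $i\to\infty$, and eventually $i<t<j<l<\infty$. By (11), $\lambda_i,\lambda_l\to\eta$ and $\lambda_j\to\eta/2$.

**Step 1: the descent passes through an almost feasible policy.** Call a calm index $k$ *low* if $D_k\le\delta+\zeta$. Suppose $[k,n]\subseteq[i,l]$ has no low index in its interior. The upper projection does not act there, so (13) and (20) give
$$\lambda_n-\lambda_k\ge\frac\zeta2\,s(k,n)-o(1).\tag{23}$$
Since $\lambda_t-\lambda_i\to-\eta$, the interval $[i,t]$ eventually contains a low index.

**Step 2: the supports seen during the ascent satisfy $\kappa\le\delta$.** Take any sequence of calm indices $n\in[j,l]$ along which $(q_n,\lambda_n)$ converges, with limiting support $F'$. Let $k$ be the last low index in $[i,n]$. By (23), $s(k,n)$ is bounded.

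Pass to a subsequence with $(q_k,\lambda_k)\to(q,\lambda)$, and put $F=\operatorname{supp}q$. Lemma 6 gives $K_F(\lambda)\le D(q)\le\delta+\zeta$. Hence $\kappa(F)\le\delta$ by (22). Lemma 6 also gives $m(F)=m(F')$.

Under (a), Lemma 5(ii) gives $F\subseteq F'$. Every minimizer of $V$ on $\mathcal Q_F$ is then a minimizer on $\mathcal Q_{F'}$, so $\kappa(F')\le\kappa(F)$. Under (b), both faces have the same unique minimizing vertex, so $\kappa(F')=\kappa(F)$. In either case, $\kappa(F')\le\delta$.

**Step 3: the ascent is impossible.** There is one constant $C$ such that $D_n-\delta\le C\|g_n\|^2$ for all calm $n$ in all sufficiently late intervals $[j,l]$. Otherwise, a convergent subsequence of violations would contradict Step 2 and Lemma 7.

Using this bound for calm indices and (19) for the others, we find
$$Y:=\sum_{j\le n<l}\beta_n(D_n-\delta)_+\le o(1)\sum_{j\le n<l}\alpha_n\|g_n\|^2.$$
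No projection acts between $j$ and $l$. Thus (13) gives
$$\sum_{j\le n<l}\beta_n(D_n-\delta)\to\eta/2.$$
In particular, $\liminf Y\ge\eta/2$, and eventually $\sum_{j\le n<l}\beta_n|D_n-\delta|\le2Y$. The refined form of (12) now gives $Y\le o(1)(1+Y)$. Hence $Y\to0$, a contradiction. ∎

### B.4 Proof of Theorem 1

By Lemma 8, there are two cases.

If $\liminf\lambda_k>0$, apply Proposition 1 with any admissible sequence. It gives $q_k\to q^*$ and $\lambda_k\to\lambda^*$. In particular $\lambda^*>0$, so the constraint is binding.

If $\lambda_k\to0$, Lemma 4 gives $V_k\to\min V$. The upper projection eventually stops acting, so (13) gives
$$\limsup_k\frac{\sum_{i\le k}\beta_iD_i}{\sum_{i\le k}\beta_i}\le\delta.$$
Some limit point of $q_k$ is therefore a feasible unconstrained minimizer, so the constraint is slack. If the minimizer is unique, compactness gives $q_k\to q^*$.

Thus the first case occurs almost surely when the constraint is binding, and the second when it is slack.

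In the binding case, $q^*$ is positive, so $\pi_k\to\pi^*$ and every $v_{xab}^\top\theta_k$ converges. The updates lie in the span of the $v_{xab}$, so $\theta_k$ converges to some $\theta^*$. This point minimizes $L(\cdot,\lambda^*)$ globally and has divergence $\delta$. Hence $(\theta^*,\lambda^*)$ is a global saddle point. ∎

## Appendix C: Rate of Convergence

We prove (5) for Theorems 2 and 3 together. The schedule (4) satisfies Assumption 2 and condition (a). Restrict $\theta$ to the span of the $v_{xab}$. As in Appendix B.4, $z_k=(\theta_k,\lambda_k)$ converges almost surely to a deterministic point $z^*$.

Choose a small closed ball $\mathcal B$ around $z^*$ whose multipliers lie in $(f_k,\lambda_{\max})$ for all large $k$. Define
$$W(\theta,\lambda)=G(\theta,\lambda)+(\lambda-\lambda^*)^2.$$
All constants below are deterministic. On $\mathcal B$, we have
$$G/C\le\|g\|^2\le CG,\qquad\|q_\theta-q(\lambda)\|^2+|D-K(\lambda)|^2\le CG.$$
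The lower bound on $\|g\|^2$ is Step 2 of Proposition 1 with bounded parameters. The upper bound holds because $G(\cdot,\lambda)$ is nonnegative and has a Lipschitz gradient. The last bound follows from Pinsker's inequality and the smoothness of $D$ near $q^*$.

The envelope theorem gives $\partial_\lambda W=D-K(\lambda)+2(\lambda-\lambda^*)$. Since $K(\lambda^*)=\delta$ and $K'(\lambda^*)<0$, Young's inequality yields
$$\|\nabla W\|^2\le CW,\qquad(D-\delta)\,\partial_\lambda W\le CG-(\lambda-\lambda^*)^2/C.\tag{24}$$

Let $\xi_k=(-\alpha_k\hat g_k,\ \beta_k(X_k-\delta))$. For $z_k\in\mathcal B$, put
$$\overline W_k=W(z_k)+\langle\nabla W(z_k),\xi_k\rangle+C_1\|\xi_k\|^2.$$
For $C_1$ large, (24) gives $\overline W_k\ge0$. If also $z_{k+1}\in\mathcal B$, the projection did not act, and Taylor's theorem gives $W(z_{k+1})\le\overline W_k$. Since $\beta_k=o(\alpha_k)$, for large $k$ we have
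$$\mathbb E_k\overline W_k\le(1-\beta_k/C)W(z_k)+C\alpha_k^2.$$

Set $w_k=k/\log^{2+4\nu}k$. Then $\sum w_{k+1}\alpha_k^2<\infty$. Since $k\beta_k\to\infty$, eventually $w_{k+1}(1-\beta_k/C)\le w_k$.

Fix a large $n$, and for $k\ge n$ define
$$Y_k=w_kW(z_k)\,\mathbf 1\{z_n,\dots,z_k\in\mathcal B\}.$$
The preceding bounds give $\mathbb E_kY_{k+1}\le Y_k+Cw_{k+1}\alpha_k^2$. Thus $Y_k+C\sum_{i\ge k}w_{i+1}\alpha_i^2$ is a nonnegative supermartingale, and $Y_k$ is almost surely bounded.

Almost every path stays in $\mathcal B$ from some $n$ onward. Hence $W(z_k)=O(1/w_k)$ almost surely. Each of the four errors in (5) is at most $C\sqrt{W(z_k)}$ on $\mathcal B$, which proves the rate. ∎
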